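# High-Dimensional Approximate DBSCAN at the Cost of Near Neighbor Search, for Every minPts and Every Factor Above √3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Okkels, Aumüller, Thomsen, and Zimek compute a $c$-approximate DBSCAN* clustering of $n$ points in $\mathbb R^d$ in time about $d\cdot minPts^{1-1/c^2}n^{1+1/c^2}$, provided that neighborhoods are not too dense. The bound becomes quadratic as $minPts$ approaches $n$. We remove the dependence on $minPts$ for every fixed $c>\sqrt3$. On any dataset, and for any fixed $\eta>0$, our randomized algorithm finds a $c$-approximate core point set in time $O(dn^{1+1/(2c^2-1)+\eta})$. Only the radius is approximated; the threshold $minPts$ is exact. Within the same time it finds a clustering sandwiched between the exact clusterings at radii $\varepsilon$ and $c\varepsilon$. If reachability must use the radius $\varepsilon$ exactly, as in the earlier paper, the additional time is $O(dn^\eta A)$, where $A$ counts the pairs at distance in $(\varepsilon,c\varepsilon]$. Such a term is necessary under the Strong Exponential Time Hypothesis. The main tool is a reduction from offline spherical range counting to near neighbor search that preserves the approximation factor when $c>\sqrt3$.

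## 1 INTRODUCTION

DBSCAN [11] calls a data point a *core point* if at least $m=minPts$ data points lie within distance $\varepsilon$ of it. Clusters are formed by linking core points at distance at most $\varepsilon$. In high dimensions, subquadratic algorithms rely on an approximation factor $c>1$, which lets them count neighbors up to distance $c\varepsilon$.

Okkels et al. [17] solve this problem with locality-sensitive hashing (LSH). For a hash family with exponent $\rho$, their running time is $\tilde O(d\,m^{1-\rho}n^{1+\rho})$ if the $c\varepsilon$-neighborhoods have size $O(m)$. In Euclidean space they obtain $\rho\approx1/c^2$. The factor $m^{1-\rho}$ arises because each core point is certified by listing $m$ neighbors. A better hash family does not remove it. Plain sampling does not either, since a point with $m$ neighbors must be told apart from one with $m-1$.

We show that, for $c>\sqrt3$, neighbors can be counted without listing them for each point.

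**Theorem 1.1 (Informal version of Theorem 4.6).** *Fix $c>\sqrt3$ and $\eta>0$, and let $\rho=1/(2c^2-1)$. For every set of $n$ points in Euclidean space $\mathbb R^d$ and all $\varepsilon$ and $minPts$, a $c$-approximate core point set and a clustering sandwiched between the exact clusterings at radii $\varepsilon$ and $c\varepsilon$ can be found, with high probability, in expected time*
$$O(d\,n^{1+\rho+\eta}).$$
*A clustering with exact $\varepsilon$-reachability, as defined in [17], takes additional expected time $O(dn^\eta A)$, where $A$ is the number of pairs at distance in $(\varepsilon,c\varepsilon]$.*

Under the density assumption of [17] we have $A=O(nm)$. The table shows the exponent of $n$ for $c=2$, ignoring $\eta$.

| | $m=O(1)$ | $m=\sqrt n$ | $m=\Theta(n)$ |
|---|---|---|---|
| Okkels et al., with density assumption | 5/4 | 13/8 | 2 |
| Their formula with the exponent of [4] | 8/7 | 11/7 | 2 |
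| **Here:** their problem and assumption | 8/7 | 3/2 | 2 |
| **Here:** core points and sandwich clustering, any dataset | 8/7 | 8/7 | 8/7 |

**Contributions.** Our main contribution is a reduction from counting to near neighbor search. For $c>\sqrt3$, it gives each point a number between the sizes of its $\varepsilon$- and $c\varepsilon$-neighborhoods. It uses any static $c$-approximate near neighbor structure as a black box and has polylogarithmic overhead. For $c\ge3$ it works in every metric space. We also give an exact merging procedure whose time bound does not depend on the number of pairs within distance $\varepsilon$. The results are asymptotic, and the hidden factors are large. For $c\le\sqrt3$ we do not remove the dependence on $minPts$ (Section 5).

## 2 RELATED WORK

**Approximate DBSCAN.** The sandwich guarantee is due to Gan and Tao [12], whose running time is exponential in $d$. Esfandiari, Mirrokni, and Zhong [10] obtain almost linear time for a statistical problem, density level set estimation. The closest earlier worst-case result is that of Okkels et al. [17].

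**Reporting and counting.** Andoni and Razenshteyn [4] attain the exponent $1/(2c^2-1)$ for finding one near neighbor. Ahle, Aumüller, and Pagh [1] report $t$ neighbors in time about $t(n/t)^\rho$, which is the basis of [17]. Aronov and Har-Peled [5] reduce counting to emptiness queries by sampling, with a relative error in the count. Our sampling step follows their idea.

Kalavas and Psarros [16] study counting with an approximate radius. They remark that it is unclear how LSH could count without visiting all near points. Their structure allows weights, online queries, and every $c>1$, but its query time grows with the number of points between the two radii. Our reduction is unweighted, knows the queries in advance, and needs $c>\sqrt3$. In that setting it matches the near neighbor exponent however many points lie in either ball. We know of no earlier result that does so.

**Techniques we build on.** Goh and Hatami [14] decompose matrices of bounded factorization norm by greedily cutting out large neighborhoods. They observe that each row is dense in few of the pieces, and they measure progress through centroids. We borrow this outline. The recursion of Section 4.3 and the bound on histories in Lemma 4.7 are the new ingredients. Lemma 4.8 is an enclosing-ball argument in the style of [7, 13]. Canonical subsets come from range trees [8], and merging by near neighbor queries is standard [15]. The tree used for exact merging adapts the caps and filters of [3, 4]; we analyze it in full because we need a bound for pairs between the two radii.

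## 3 PRELIMINARIES

### 3.1 Definitions

Let $S$ be the dataset, with $|S|=n$, and scale it so that $\varepsilon=1$. For $P\subseteq S$ let $N_r(q,P)$ be the set of points of $P$ within distance $r$ of $q$, and put $N_r(q)=N_r(q,S)$. A pair is *near*, *middle*, or *far* if its distance lies in $[0,1]$, $(1,c]$, or $(c,\infty)$, respectively. Thus $A$ is the number of middle pairs. We use DBSCAN* [9], in which only core points belong to clusters.

**Definition 3.1 ([17]).** A set $CP\subseteq S$ is a *$c$-approximate core point set* if it contains every $q$ with $|N_1(q)|\ge m$, and each of its points satisfies $|N_c(q)|\ge m$.

**Definition 3.2.** A *sandwich clustering* is a partition of a $c$-approximate core point set that separates no near pair, and in which each part is connected by steps of length at most $c$. It is *strict* if steps of length at most $1$ suffice.

Strict clusterings are exactly those of [17, Definition 3.3]. In any sandwich clustering, each exact cluster at radius $1$ lies within a part, and each part lies within an exact cluster at radius $c$.

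We work in the real RAM with random sampling. The parameters $c,\eta$ are constants, and from now on $\rho=1/(2c^2-1)$. The notation $\tilde O$ hides powers of $\log n$ that may depend on these constants. *With high probability* (w.h.p.) means with failure probability $n^{-C}$, for any desired constant $C$.

### 3.2 Objective of the counting algorithm

A number $a$ is a *valid count* for $(q,P)$ if
$$|N_1(q,P)|\le a\le|N_c(q,P)|.$$
Valid counts add over disjoint sets. Given valid counts $a(q)$ for $(q,S)$, the set $\{q:a(q)\ge m\}$ is a $c$-approximate core point set. The same counts serve every $m$.

### 3.3 Hashing and near neighbor search

A *near neighbor structure of cost $T$* can be built on any $P\subseteq S$ in time $O(|P|T)$ and queried in time $O(T)$. If $N_1(q,P)\ne\emptyset$, it reports a point of $N_c(q,P)$ with probability at least $2/3$. We assume that $T$ covers a distance computation, so every report can be verified.

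We always use $O(\log n)$ copies and fix their query randomness when they are built. The answer is then a function of $q$, and w.h.p. it is correct for all $q\in S$.

We use three known facts.

1. In Euclidean space, for fixed $c>1$, there is a structure of cost $dn^{\rho+o(1)}$ [4, Theorem 1.1].
2. For each $\eta>0$ there are constants $r_0,p_1,p_2$ with $0<p_2<p_1<1$ and $\log p_1/\log p_2\le\eta/3$, and a hash family evaluable in time $O(d)$, such that near pairs collide with probability at least $p_1$ and pairs beyond distance $r_0$ with probability at most $p_2$ [6].
3. Let $\Gamma(\alpha,\tau)$ be the probability that two standard, jointly normal variables with correlation $\alpha$ both exceed $\tau$. It is nondecreasing in $\alpha$ by Slepian's inequality. For fixed $\alpha\in(-1,1]$ and $\tau\to\infty$, the standard tail estimate (see [3]) is
$$\Gamma(\alpha,\tau)=e^{-(1+\phi(\alpha)+o(1))\tau^2/2},\qquad \phi(\alpha)=\frac{1-\alpha}{1+\alpha}.$$

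## 4 PROPOSED ALGORITHM

The algorithm computes valid counts, selects the core points, and merges them. Sections 4.1–4.4 describe these steps, and Section 4.5 analyzes them. We assume $c>\sqrt3$ unless stated otherwise.

### 4.1 Index building

Let $\Lambda=\lceil C\ln n\rceil$ for a large constant $C$. A *$t$-index* on $R\subseteq S$ assigns the points of $R$ independently and uniformly to $t$ *cells*. Each cell has a balanced binary tree with its points at the leaves. Every node stores a near neighbor structure on the points below it. Building the index takes time $\tilde O(|R|T+t)$.

To *inspect* a cell for $q$, descend its tree level by level and keep only the nodes whose structures report a point of $N_c(q)$. If $\Lambda$ nodes are ever kept at once, stop and declare an *overflow*. Otherwise return the kept leaves that are within distance $1$ of $q$. An inspection takes time $\tilde O(T)$.

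### 4.2 Motivation for the data structure

Listing $t$ neighbors of one query is affordable if they are then removed as a group, because the removed points pay for the work. The other queries must still count their neighbors inside the groups.

Suppose that $q$ has at most $t$ near neighbors and that all groups have size $\Omega(t)$. If $N_c(q)$ contains a constant fraction of many groups, then $t$ is already a valid count. Otherwise we handle these few groups one by one and recurse on the others together. We will show that both kinds of recursion have constant depth.

For a finite nonempty set $G$, let $z(G)$ be its centroid. Let $v(G)$ be the mean and $\sigma(G)^2$ the maximum of $\|p-z(G)\|^2$ over $p\in G$. Put
$$D_G(x)=\frac1{|G|}\sum_{p\in G}\|x-p\|^2=\|x-z(G)\|^2+v(G),\tag{4.1}$$
and fix $\gamma=\min\{1/24,(c^2-3)/2\}$.

**Definition 4.1.** A *group* is a nonempty set $G$ together with an *owner* $u\in S$, such that $G\subseteq N_1(u)$ and $\sigma(G)^2\le v(G)+\gamma/2$. A point $q$ is *attached* to $G$ if $D_G(q)\le3+\gamma$.

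A *history* of $p$ is a sequence of groups containing $p$ in which no owner is attached to an earlier group. The point $p$ is *blocked* for $q$ if $q$ is attached to a group in the history of $p$.

We store $z$, $v$, and $\sigma$ with each group, so attachment can be tested in time $O(d)$. Every group has $v(G)\le D_G(u)\le1$. If $q$ is attached to $G$, Markov's inequality gives
$$|N_c(q,G)|\ge\Big(1-\frac{3+\gamma}{c^2}\Big)|G|\ge\frac{\gamma}{c^2}|G|.\tag{4.2}$$
Lemma 4.3 provides a constant $\kappa>0$ such that every nonempty $X\subseteq N_1(u)$ contains a group of size at least $\kappa|X|$. Set $B=\lceil8c^2/(\gamma\kappa)\rceil$.

### 4.3 Core point identification

Both procedures below receive data points $P\subseteq S$, each with a history, and queries $Q\subseteq S$. A query may *object* by naming a group to which it is attached and which occurs in the history of a point of $P$. It then takes no further part in that call, and the objection is returned in place of a count.

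**Algorithm 1: Decompose$(P,Q)$.** Set $R=P$ and make all queries active. For each *stage* $t=2^{\lceil\log_2|P|\rceil},\dots,2,1$, let $R_t$ be the current set $R$ and build a $t$-index on it. Then process each active $q$ as follows.

1. Inspect $s=\Lambda^3$ independent, uniformly random cells.
2. If one overflows, set $t(q)=t$ and deactivate $q$. Otherwise, if one returns a point blocked for $q$, then $q$ objects and is deactivated. In either case, go to the next query.
3. Let $Z$ be the number of returned points that are still in $R$, counted with multiplicity. If $Z\le s/4$, go to the next query.
4. Inspect all $t$ cells. Let $X$ consist of the returned points that are in $R$ and not blocked for $q$. If $|X|<t/8$, abort the whole algorithm.
5. Find a group $G\subseteq X$ with owner $q$ and $|G|\ge\kappa|X|$. Remove $G$ from $R$ and return to step 1.

At the end, set $R_0=R$, and set $t(q)=0$ for the queries that are still active. Let $P_t$ be the union of the groups created in stage $t$.

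**Algorithm 2: Count$(P,Q)$.** Run Decompose$(P,Q)$ and set $a(q)=t(q)$ for each query that has not objected. For each stage $t$ with $P_t\neq\emptyset$, do the following with the queries that have $t(q)<t$.

1. Build a balanced binary tree whose leaves are the groups of this stage. Let $P^x$ be the union of the groups below node $x$. Mark each query *unsettled* and set $F(q)=\emptyset$.
2. Repeat $B$ times:
   - For each unsettled $q$, write $P_t\setminus\bigcup F(q)$ as a disjoint union of $O(B\log n)$ sets $P^x$. Let $Q^x$ be the set of queries that use $x$.
   - Make the *outer calls* Count$(P^x,Q^x)$. In these calls, each point has its group from this stage appended to its history.
   - If $q$ objected in none of its calls, add their results to $a(q)$ and mark $q$ *settled*. Otherwise take one group $G$ that it named. If $G$ was created in this stage of the present call, add it to $F(q)$. If not, $q$ objects with $G$ in the present call.
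3. For each $q$ that is still unsettled, add $t$ to $a(q)$.
4. For each settled $q$ and each $G\in F(q)$, add $|G|$ to $a(q)$ if $\|q-z(G)\|+\sigma(G)\le c$. Otherwise put $q$ into a set $Q^G$.
5. Make the *inner calls* Count$(G,Q^G)$ with empty histories, and add their results to $a(q)$.

After all stages, return $a(q)$ for each query that has not objected. Calls without queries are skipped.

We run Count$(S,S)$ with empty histories and set $CP=\{q:a(q)\ge m\}$.

### 4.4 Merging core points

Both merging procedures work for every $c>1$.

**Sandwich merging.** Start with the points of $CP$ as singleton parts, all *live*. In each round, number the live parts. For every bit position and bit value, build a near neighbor structure on the points of the live parts whose numbers have that bit value. Query it with the points of the other live parts. Freeze the parts that occur in no reported pair, and merge along all reported pairs. Stop when no live part remains.

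**Strict merging.** We may assume $\eta\le1/2$. Put $\theta=\eta/8$. Choose a sufficiently small constant $\zeta>0$, and then a sufficiently large integer constant $w$. Let $L=\lceil\log_w n\rceil$.

We build a forest with nodes $(X,Y,z,a,b)$, where $X,Y\subseteq CP$ are nonempty. For every $x\in X$, the least positive multiple of $\zeta$ that is at least $\|x-z\|^2$ equals $a^2$. The same holds for $Y$ and $b^2$. To *split* a triple $(X,Y,z)$, partition $X$ and $Y$ by these rounded values, and form a node from each pair of classes with $(a-b)^2\le1+2\zeta$.

At a node, define the unit vectors
$$\hat x=\tfrac1a\big(x-z,\sqrt{a^2-\|x-z\|^2},0\big),\qquad \hat y=\tfrac1b\big(y-z,0,\sqrt{b^2-\|y-z\|^2}\big).$$
With $\Delta=\|a\hat x-b\hat y\|^2$, the *correlation* of the pair $(x,y)$ is
$$\langle\hat x,\hat y\rangle=\alpha(\Delta):=\frac{a^2+b^2-\Delta}{2ab},\qquad\text{where } 0\le\Delta-\|x-y\|^2\le2\zeta.\tag{4.3}$$
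Since $\Delta\ge(a-b)^2$, splitting loses no near pair.

A node is a leaf if $a+b\le c$ or if the path to it contains $L$ filter steps, as defined below. At any other node, put
$$\alpha_0=\alpha(1+2\zeta),\quad\beta=\min\{0,\alpha(c^2)\},\quad\tau=\sqrt{\frac{2\ln w}{\phi(\beta)}},\quad M=\Big\lceil\frac3{\Gamma(\alpha_0,\tau)}\Big\rceil,\quad h=2Mw.$$
Both $\alpha_0$ and $\beta$ lie in $(-1,1]$. The node has two kinds of children.

- *Cap steps.* Sample $y_1,\dots,y_h$ independently and uniformly from $Y$. For each $i$, remove from $X$ the set $X_i$ of remaining points with $\langle\hat x,\hat y_i\rangle\ge\theta$. Split $(X_i,Y,z_i)$, where $z_i=z+\theta a(y_i-z)/b$.
- *Filter steps.* Draw $M$ independent standard Gaussian vectors $g$. Each gives a child with the same $z,a,b$. It consists of the remaining $x$ with $\langle g,\hat x\rangle>\tau$ and the $y$ with $\langle g,\hat y\rangle>\tau$.

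To obtain the roots, hash $CP$ with a concatenation of $\lceil3\log_{1/p_2}n\rceil$ functions from Fact 2. Pick a point $z$ in each bucket $X$, and split $(X,X,z)$ if $X\subseteq N_{r_0}(z)$.

In each leaf, run a breadth-first search on the bipartite graph of near pairs between $X$ and $Y$. A dequeued vertex is compared only with the undiscovered vertices on the other side. Build $\Theta(n^\eta\log n)$ independent forests, and output the connected components formed by all near pairs found.

### 4.5 Analysis of the algorithm

#### 4.5.1 Correctness guarantee

**Lemma 4.2 (Correctness of counting).** *W.h.p., Count$(S,S)$ returns a valid count for $(q,S)$ for every $q\in S$.*

We first show that groups exist and that Decompose behaves as intended.

**Lemma 4.3.** *There is a constant $\kappa>0$, depending only on $c$, such that every nonempty $X\subseteq N_1(u)$ contains a group with owner $u$ and size at least $\kappa|X|$. It can be found in time $O(d|X|)$.*

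*Proof.* Put $\xi=\gamma^2/256$ and $X'=\{p\in X:\|p-z(X)\|^2\le v(X)+\xi\}$. Since $v(X)\le1$, Markov's inequality gives $|X'|\ge\xi|X|/2$. If $v(X')\le v(X)-\xi$, replace $X$ by $X'$ and repeat. This happens at most $1/\xi$ times.

Otherwise, (4.1) gives
$$\|z(X')-z(X)\|^2+v(X')\le v(X)+\xi<v(X')+2\xi.$$
Hence $\sigma(X')\le\sqrt{v(X')+2\xi}+\sqrt{2\xi}\le\sqrt{v(X')}+2\sqrt{2\xi}$. Squaring gives
$$\sigma(X')^2\le v(X')+4\sqrt{2\xi}+8\xi\le v(X')+\gamma/2.$$
So $X'$ is a group, and $\kappa=(\xi/2)^{1+1/\xi}$ suffices. ∎

**Lemma 4.4.** *W.h.p., Decompose does not abort, and each query $q$ that does not object has the following properties: $t(q)$ is a valid count for $(q,R_{t(q)})$, and $|N_1(q,P_t)|\le t$ for every stage $t>t(q)$.*

*Proof.* A fixed set of at most $t$ points places $\Lambda$ or more points in a given cell with probability at most $\binom t\Lambda t^{-\Lambda}\le1/\Lambda!$. An overflow exhibits $\Lambda$ distinct points of $N_c(q)$ in one cell. Thus, w.h.p., the following hold for all $q$ and $t$.

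- An overflow implies $|N_c(q,R_t)|>t$.
- If $|N_1(q,R_t)|\le t$, every cell contains fewer than $\Lambda$ points of $N_1(q)$.
- An inspection without overflow returns all points of $N_1(q)$ in its cell.

We prove by induction that each query active at the start of stage $t$ satisfies $|N_1(q,R_t)|\le t$. This holds in the first stage.

Consider an execution of step 1, and condition on everything before it. Call a cell *clean* if its inspection neither overflows nor returns a blocked point. Give a clean cell a value equal to its number of points in $N_1(q,R)$, and give the other cells value $0$. All values lie in $[0,\Lambda]$. Let $y$ be their sum.

If more than $t/(8\Lambda)$ cells are not clean, the sample misses all of them with probability at most $e^{-\Lambda^2/8}$. By Hoeffding's inequality, the sample mean of the values differs from $y/t$ by more than $1/8$ with probability at most $2e^{-\Lambda/32}$. Outside these events, reaching step 3 implies
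$$|Z/s-y/t|\le1/8\qquad\text{and}\qquad|N_1(q,R)|\le y+t/8.$$
If $Z>s/4$, then $|X|\ge y\ge t/8$, so there is no abort. If $Z\le s/4$, then $|N_1(q,R)|\le t/2$. As $R$ only shrinks, this completes the induction.

A query that overflows in stage $t$ therefore has $|N_1(q,R_t)|\le t<|N_c(q,R_t)|$. A query that remains active after stage $1$ has $|N_1(q,R_0)|\le1/2$, so $0$ is valid. The last claim follows from $P_t\subseteq R_t$. ∎

*Proof of Lemma 4.2.* Lemma 4.9 below bounds the number of calls by $\tilde O(n)$, whatever the random choices. Each call uses fresh randomness, so w.h.p. the conclusion of Lemma 4.4 holds in all of them. We show, by induction from the leaves of the recursion, that each call gives every query a valid count or an objection as defined in Section 4.3.

An objection from an outer call names either a group in the original history of a point of $P$, or a group of the current stage outside $F(q)$. Only the first kind is passed on, as required.

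Suppose that $q$ does not object. The set $P$ is the disjoint union of $R_{t(q)}$ and the sets $P_t$ with $t>t(q)$. By Lemma 4.4, it suffices to check the amount added for each such $P_t$.

If $q$ is never settled, then $F(q)$ contains $B$ disjoint groups to which $q$ is attached. Each has size at least $\kappa t/8$. By (4.2),
$$|N_c(q,P_t)|\ge B\cdot\frac\gamma{c^2}\cdot\frac{\kappa t}8\ge t\ge|N_1(q,P_t)|,$$
so $t$ is valid.

If $q$ is settled, its last outer calls give a valid count for $P_t\setminus\bigcup F(q)$. For $G\in F(q)$, step 4 adds $|G|$ only if $G\subseteq N_c(q)$, in which case $|G|$ is valid. Otherwise the inner call supplies a valid count, because no objection is possible when histories are empty. For the same reason, no query objects in the top call. ∎

**Lemma 4.5 (Correctness of merging).** *Given a $c$-approximate core point set, the two procedures of Section 4.4 return, w.h.p., a sandwich clustering and a strict clustering, respectively.*

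*Proof.* Sandwich merging uses only pairs at distance at most $c$. Any two live parts differ in some bit. Hence a part is frozen only when it has no near pair with another live part, and no near pair ends up separated.

Strict merging uses only near pairs, so it suffices to show that every near pair reaches a leaf. We claim that a near pair $(x,y)$ in a node reaches a leaf with probability at least $0.9$. We use induction on the maximum remaining depth, which is bounded in the proof of Lemma 4.10.

If $x$ is removed in a cap step, the pair lies in a child. Otherwise, its correlation is at least $\alpha_0$ by (4.3). Each filter then independently leads the pair to a leaf with probability at least $0.9\,\Gamma(\alpha_0,\tau)$. Some filter succeeds with probability at least $1-e^{-2.7}>0.9$.

A near pair shares a bucket with probability $\Omega(n^{-\eta})$. The probability that any bucket has diameter above $r_0$ is at most $1/n$. Each forest thus succeeds for the pair with probability $\Omega(n^{-\eta})$. The repetitions and a union bound finish the proof. ∎

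#### 4.5.2 Running time analysis

**Theorem 4.6 (Running time).** *Fix $c>\sqrt3$ and $\eta>0$, and let $\rho=1/(2c^2-1)$. For every $n$-point set $S\subseteq\mathbb R^d$ under Euclidean distance, and all $\varepsilon$ and $minPts$, the following can be computed w.h.p.:*

*(a) valid counts for all points, a $c$-approximate core point set, and a sandwich clustering, in expected time $O(dn^{1+\rho+\eta})$;*

*(b) a strict clustering, in expected time $O\big(d(n^{1+\rho+\eta}+n^\eta A)\big)$.*

*With any near neighbor structure of cost $T$, the output of (a) takes time $\tilde O(nT)$. If $c\ge3$, this last bound holds in every metric space.*

We treat the steps in turn.

**Core point identification.** The next two lemmas bound the depth of the outer and inner recursion.

**Lemma 4.7.** *Every history has length at most a constant $K$ that depends only on $c$.*

*Proof.* Let $G_1,\dots,G_k$ be a history of $p$, with owners $u_i$ and centroids $z_i$. Translate $p$ to the origin. Then $\|u_i\|\le1$ and $\|z_i\|^2\le\sigma(G_i)^2\le1+\gamma/2$.

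Fix $i<k$, and let $\bar u$ be the mean of $u_{i+1},\dots,u_k$. We have $D_{G_i}(u_i)\le1$, while $D_{G_i}(u_j)>3+\gamma$ for $j>i$. Subtract, average over $j$, and apply (4.1):
$$\begin{aligned}2+\gamma&<1-\|u_i\|^2+2\langle u_i-\bar u,z_i\rangle\\&\le1-\|u_i\|^2+\|u_i-\bar u\|^2+\|z_i\|^2\\&\le2+\gamma/2+\|\bar u\|^2-2\langle u_i,\bar u\rangle.\end{aligned}$$
Thus $2\langle u_i,\bar u\rangle<\|\bar u\|^2-\gamma/2$.

Let $s_\ell$ be the sum of the last $\ell$ owners. Taking $i=k-\ell$, so that $\bar u=s_\ell/\ell$, gives
$$\|s_{\ell+1}\|^2\le\Big(1+\frac1\ell\Big)\|s_\ell\|^2-\frac{\ell\gamma}2+1.$$
For $f_\ell=\|s_\ell\|^2/\ell$, this implies $f_{\ell+1}\le f_\ell+\frac1{\ell+1}-\frac\gamma4$. Since $f_1\le1$,
$$0\le f_k\le1+\ln k-\gamma(k-1)/4,$$
which bounds $k$ in terms of $\gamma$. ∎

**Lemma 4.8.** *Let $G'\subseteq G$ be groups, and suppose that the owner $u$ of $G'$ satisfies $\|u-z(G)\|+\sigma(G)>c$. Then $v(G')\le v(G)-1/48$.*

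*Proof.* Write $z=z(G)$, $\sigma=\sigma(G)$, and $\ell=\|u-z\|$. Then $\sigma^2+\ell^2>c^2/2>3/2$. For $x=(5z+u)/6$ and every $p\in G'$,
$$\|p-x\|^2=\tfrac56\|p-z\|^2+\tfrac16\|p-u\|^2-\tfrac5{36}\ell^2\le\sigma^2+\tfrac16-\tfrac5{36}(\sigma^2+\ell^2)\le\sigma^2-\tfrac1{24}.$$
Now use $v(G')\le D_{G'}(x)$ and $\sigma^2\le v(G)+1/48$. ∎

**Lemma 4.9.** *Count$(S,S)$ makes $\tilde O(n)$ calls and takes time $\tilde O(nT)$.*

*Proof.* A new group contains no point that is blocked for its owner. Appending it therefore preserves the definition of a history. By Lemma 4.7, a path of the recursion has at most $K$ consecutive outer calls.

Consider an inner call on $(G,Q^G)$. Every group created in or below it is a subset of $G$ with an owner in $Q^G$, so Lemma 4.8 applies. Since $v$ takes values in $[0,1]$, a path has at most $49$ inner calls. The depth is at most $50(K+1)$.

Define the *size* of a call as $|P|+|Q|$. In Decompose, steps 4 and 5 cost $\tilde O(tT)$ and, unless the algorithm aborts, remove at least $\kappa t/8$ points. Step 1 runs at most once per query and stage, plus once per group. Including index building and bookkeeping, a call spends time $\tilde O((|P|+|Q|)T)$ outside its children.

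Each data point is passed to $O(B\log n)$ children, and each query to $O(B^2\log^2n)$. The total size thus grows by a factor $O(\log^2n)$ per level. As the depth is constant, the sizes of all calls sum to $\tilde O(n)$. ∎

**Merging clusters.** In each round of sandwich merging, every live part is either frozen or merged. There are $O(\log n)$ rounds, and the time is $\tilde O(nT)$.

**Lemma 4.10.** *For every fixed $c>1$, strict merging takes expected time $\tilde O\big(d(n^{1+\rho+2\eta}+n^{2\eta}A)\big)$.*

*Proof.* Take $\zeta$ so small that $\sqrt{1+2\zeta}\le(1+c)/2$ and $\zeta\le\theta^2(c-1)^2/16$. At a non-leaf we have $a+b>c$, and hence $a,b\ge(c-1)/4$.

*Cap steps.* For $x\in X_i$ we have $\langle x-z,y_i-z\rangle\ge\theta ab$, so
$$\|x-z_i\|^2\le(1-\theta^2)a^2\le a^2-\zeta.$$
Each cap step therefore lowers $a^2$ by at least $\zeta$, and a path contains at most a constant number $H$ of cap steps. The pair $(a,b)$ ranges over a finite set that is independent of $n$ and $w$. Once $w$ is fixed, each node has $O(1)$ children and creates them in time $O(d(|X|+|Y|))$.

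*Two inequalities.* Put $\alpha_1=\min\{1,\alpha(1)\}$. We claim that
$$\phi(\alpha_1)\le\rho\,\phi(\beta),\qquad\phi(\alpha_0)\le\phi(\alpha_1)+\eta/4.\tag{4.4}$$
Let $e=1-\beta\in[1,2)$. From $1-\alpha(\Delta)=(\Delta-(a-b)^2)/(2ab)$ we get $e\ge1-\alpha(c^2)\ge c^2(1-\alpha(1))$. Hence $1-\alpha_1\le e/c^2$, and
$$\frac{\phi(\alpha_1)}{\phi(\beta)}\le\frac{2-e}{2c^2-e}\le\rho.$$
For the second inequality, note that
$$\phi(\alpha(\Delta))=\frac{\Delta-(a-b)^2}{(a+b)^2-\Delta}.$$
Its derivative is $4ab/((a+b)^2-\Delta)^2\le c^2/(c^2-\Delta)^2$. On $[1,1+2\zeta]$ this is bounded in terms of $c$ alone, so a small enough $\zeta$ gives (4.4).

*Filter steps.* By Fact 3, the expected number of filter children containing a pair of correlation at most $\alpha$ is at most
$$M\,\Gamma(\alpha,\tau)\le w^{(\phi(\alpha_0)-\phi(\alpha))/\phi(\beta)+o(1)},$$
where $o(1)$ refers to $w\to\infty$. We apply this to finitely many parameter values, using (4.4) and $\phi(\beta)\ge1$. For large $w$, the expected number of copies is at most

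- $w^{\rho+\eta}$ for a single point, by taking $\alpha=1$;
- $w^\eta$ for a middle pair, by taking $\alpha=\alpha_1$;
- $\frac12w^{\rho-1+\eta}$ for a far pair of correlation at most $2\theta$, by taking $\alpha=\min\{2\theta,\alpha(c^2)\}$, for which $\phi(\alpha)\ge(1-4\theta)\phi(\beta)$.

Far pairs of larger correlation exist only if $\alpha(c^2)>2\theta$. In that case, every pair of correlation below $\theta$ has $\Delta>c^2+2ab\theta\ge c^2+2\zeta$, and so is far. Suppose that $x$ has correlation at least $\theta$ with a fraction $\lambda$ of $Y$. Then $x$ lies in at least $(1-\lambda)|Y|$ far pairs. The expected number of its pairs of correlation at least $\theta$ that remain after the cap steps is
$$\lambda(1-\lambda)^h|Y|\le(1-\lambda)|Y|/h.$$
Each of them enters at most $M$ filter children, and $M/h=1/(2w)$. Altogether, the filter children contain in expectation at most $w^{\rho-1+\eta}$ times as many far pairs as their parent.

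*Summation.* Classify the nodes by the sequence of cap and filter steps that leads to them. There are $O(L^{H+1})=\tilde O(1)$ such sequences. Along each one, the root split and the cap steps multiply the numbers of points and pairs by $O(1)$. Also $n\le w^L\le wn$.

In one forest, the nodes therefore have expected total size $\tilde O(n^{1+\rho+\eta})$. The leaves contain $\tilde O(n^\eta A)$ middle pairs in expectation, counted with multiplicity. A leaf with $a+b\le c$ has no far pair. Every other leaf lies below $L$ filter steps, so the expected number of far pairs in leaves is $\tilde O(n^2\cdot n^{\rho-1+\eta})$.

In the search within a leaf, each comparison either discovers a vertex or tests a middle or far pair. Each such pair is tested at most once there. Multiplying by $d$ and by the number of forests proves the lemma. ∎

*Proof of Theorem 4.6.* Correctness follows from Lemmas 4.2 and 4.5. Lemma 4.9 and the bound for sandwich merging give time $\tilde O(nT)$, and Fact 1 then gives (a). Part (b) follows by applying Lemma 4.10 with $\eta/3$ in place of $\eta$.

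In a general metric space with $c\ge3$, let a group be any nonempty subset of $N_1(u)$, so that $\kappa=1$. Call $q$ attached if it is within distance $2$ of the owner. Attachment now implies $G\subseteq N_c(q)$. We may therefore take $B=8$ and always add $|G|$ in step 4, so there are no inner calls. The owners of two groups with a common point are within distance $2$, so histories have length at most $1$. The rest of the proofs of Lemmas 4.2, 4.4, and 4.9, and the analysis of sandwich merging, apply unchanged. ∎

## 5 LIMITATIONS

**Exact reachability.** A standard reduction shows that the dependence on $A$ cannot be removed from Theorem 4.6(b). In the Orthogonal Vectors problem, we are given $U,V\subseteq\{0,1\}^D$ of size $N$ and must decide whether some $u\in U$ and $v\in V$ are orthogonal. An algorithm with time $N^{2-\Omega(1)}D^{O(1)}$ would refute the randomized Strong Exponential Time Hypothesis (SETH) [18].

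**Proposition 5.1.** *Fix $c>1$, $\mu\in(0,1]$, and $\eta>0$. Under SETH, strict clusterings cannot be computed in time $(nm)^{1-\eta}d^{O(1)}$, even if $m=\Theta(n^\mu)$ and every $c\varepsilon$-neighborhood has at most $2m$ points.*

*Proof.* Map $u\in U$ to $(u,\mathbf1-u,\mathbf 0)$ and $v\in V$ to $(-v,\mathbf 0,\mathbf1-v)$. Squared distances within one side are at most $2D$. Across the sides they equal $2D+2\langle u,v\rangle$. Put $\varepsilon^2=2D$.

Divide both sides into blocks of size $m=\Theta(N^{2\mu/(1+\mu)})$, allowing the last block to overlap another. For each pair of blocks from opposite sides, create a translated copy, with different copies more than $c\varepsilon$ apart. Then $n=\Theta(N^2/m)$, so $m=\Theta(n^\mu)$ and $nm=\Theta(N^2)$. Every point is a core point. A copy forms a single strict cluster exactly when it contains an orthogonal pair. ∎

These instances have $A\le nm$. Under SETH and the density assumption of [17], Theorem 4.6(b) thus has the optimal exponent of $n$ whenever $\mu\ge\rho$.

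**Smaller approximation factors.** The constant $3$ cannot be lowered in Lemma 4.7. For orthonormal vectors $e_i,f_j$, let $G_i=\{0,e_i+f_1,\dots,e_i+f_s\}$ with owner $e_i$. For large $s$ these are groups containing $0$, and $D_{G_i}(e_j)\to3$ for $j\ne i$. Any attachment threshold below $3$ would therefore allow arbitrarily long histories. This limits our method and is not a lower bound for the problem.

For $1<c\le\sqrt3$ we obtain only the routine improvement of the exponent. Build an $m$-index on $S$ and inspect all cells for every point. An overflow certifies $|N_c(q)|>m$, and otherwise we learn $|N_1(q)|$. W.h.p. the cells have size $O((n/m)\log n)$, so core point identification takes time $O(d\,m^{1-\rho}n^{1+\rho+\eta})$. Both merging bounds still apply.

## 6 CONCLUSION

For $c>\sqrt3$, approximate core points and a sandwich clustering in Euclidean space cost no more, up to polylogarithmic factors, than building a near neighbor structure and querying it once per point. This holds for every $minPts$ and every dataset. We do not know whether it holds for all $c>1$. It would also be interesting to extend the reduction to offline algebraic algorithms such as [2], and to lower its overhead enough for practical use.

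## REFERENCES

[1] T. D. Ahle, M. Aumüller, and R. Pagh. 2017. Parameter-free Locality Sensitive Hashing for Spherical Range Reporting. In *SODA*.

[2] J. Alman, T. M. Chan, and R. Williams. 2016. Polynomial Representations of Threshold Functions and Algorithmic Applications. In *FOCS*.

[3] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. 2017. Optimal Hashing-based Time-Space Trade-offs for Approximate Near Neighbors. In *SODA*.

[4] A. Andoni and I. Razenshteyn. 2015. Optimal Data-Dependent Hashing for Approximate Near Neighbors. In *STOC*. arXiv:1501.01062.

[5] B. Aronov and S. Har-Peled. 2008. On Approximating the Depth and Related Problems. *SIAM J. Comput.* 38, 3.

[6] M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni. 2004. Locality-Sensitive Hashing Scheme Based on p-Stable Distributions. In *SoCG*.

[7] M. Bădoiu, S. Har-Peled, and P. Indyk. 2002. Approximate Clustering via Core-Sets. In *STOC*.

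[8] J. L. Bentley. 1979. Decomposable Searching Problems. *Inf. Process. Lett.* 8, 5.

[9] R. J. G. B. Campello, D. Moulavi, A. Zimek, and J. Sander. 2015. Hierarchical Density Estimates for Data Clustering, Visualization, and Outlier Detection. *ACM Trans. Knowl. Discov. Data* 10, 1.

[10] H. Esfandiari, V. Mirrokni, and P. Zhong. 2021. Almost Linear Time Density Level Set Estimation via DBSCAN. In *AAAI*.

[11] M. Ester, H.-P. Kriegel, J. Sander, and X. Xu. 1996. A Density-Based Algorithm for Discovering Clusters in Large Spatial Databases with Noise. In *KDD*.

[12] J. Gan and Y. Tao. 2017. On the Hardness and Approximation of Euclidean DBSCAN. *ACM Trans. Database Syst.* 42, 3.

[13] A. Goel, P. Indyk, and K. Varadarajan. 2001. Reductions Among High Dimensional Proximity Problems. In *SODA*.

[14] M. K. Goh and H. Hatami. 2025. Block Complexity and Idempotent Schur Multipliers. arXiv:2506.21752.

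[15] S. Har-Peled, P. Indyk, and R. Motwani. 2012. Approximate Nearest Neighbor: Towards Removing the Curse of Dimensionality. *Theory of Computing* 8.

[16] A. Kalavas and I. Psarros. 2026. Space-Efficient Approximate Spherical Range Counting in High Dimensions. arXiv:2603.12106.

[17] C. B. Okkels, M. Aumüller, V. B. Thomsen, and A. Zimek. 2025. High-Dimensional Density-Based Clustering Using Locality-Sensitive Hashing. In *EDBT*.

[18] R. Williams. 2005. A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications. *Theor. Comput. Sci.* 348, 2–3.
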